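\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cY}{\mathcal{Y}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
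\DeclareMathOperator{\leak}{leak}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}

\title{A Square-Root Law for Dimension-Free Private Mean Estimation\\ Without the Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mean of a Gaussian can be estimated under differential privacy with dimension-free Euclidean error if the covariance is known. Gaucher, Linder, Smith, Ullman, and Zakynthinou recently showed that this fails for unknown covariance, both general and diagonal. We determine how many samples make up for the missing covariance. If the covariance lies in any algebraic model with $p$ parameters, or in any set of metric entropy $p$, then $\tilde O(\sqrt p/\eps)$ samples suffice to attain the known-covariance error, up to logarithmic factors that do not involve the dimension. No bound on the mean, scale, or condition number is needed. This improves quadratically on private hypothesis selection, and it applies even when there are too few samples to learn the covariance without privacy. The square root is optimal: for some $p$-parameter model in dimension $d$, the optimal error drops by a factor of about $\sqrt{d/p}$ within a polylogarithmic window around $n=\sqrt p/\eps$. Our estimator is not computationally efficient.
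\end{abstract}

\section{Introduction}

Differential privacy (DP) \cite{DMNS06} limits what the output of an analysis reveals about any one record. Its cost in accuracy usually grows with the dimension of the data. High-dimensional data often vary in only a few directions, and one would like the cost to reflect this. The difficulty is that those directions are seldom known in advance, and they must be inferred from the same sensitive records.

\paragraph{Gaussian mean estimation.}
We receive $n$ samples from $\cN(\mu,\Sigma)$ in $\R^d$ and estimate $\mu$ in Euclidean distance. If $\Sigma$ is known, Dagan et al.\ \cite{DJYZZ24} show that the optimal private error is, up to logarithmic factors,
\begin{equation}\label{eq:known}
\sqrt{\frac{\tr(\Sigma)}{n}}+\frac{\tr(\Sigma^{1/2})}{\eps n}.
\end{equation}
This does not depend on $d$. Gaucher et al.\ \cite{GLSUZ26} show that an additional, dimension-dependent term is unavoidable when $\Sigma$ is unknown. Their lower bounds apply up to $n\approx d$ for general covariance and up to $n\approx\sqrt d$ for diagonal covariance. They trace these to two different obstructions: estimating a subspace, and selecting the coordinates of large variance.

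An analyst typically has some model for $\Sigma$, such as a factor model, a Kronecker product, or a sparse graphical model. Each model could present its own obstruction. Given a model, how many samples does a private estimator need before not knowing $\Sigma$ ceases to matter?

\paragraph{Summary of our contributions.}
We give one answer for all models: the square root of the number of parameters is enough, and in general no fewer will do. The two thresholds of \cite{GLSUZ26} are the cases $p\approx d^2$ and $p=d$. Table~\ref{tab:models} lists some consequences. The best general bound we know of from prior work is $\tilde O(\min\{p,d^{3/2}\}/\eps)$, obtained by privately learning the covariance first \cite{BKSW19,KLSU19,BHS23}.

\begin{table}[H]
\centering\small
\begin{tabular}{lcc}
\toprule
Model for $\Sigma$ & Parameters & Samples\\
\midrule
Unrestricted & $d^2$ & $d/\eps$\\
Diagonal, or Toeplitz & $d$ & $\sqrt d/\eps$\\
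Rank $k$ plus diagonal & $dk$ & $\sqrt{dk}/\eps$\\
Kronecker product of $k$ factors of equal size & $kd^{2/k}$ & $\sqrt k\,d^{1/k}/\eps$\\
$\Sigma$ or $\Sigma^{-1}$ has $p$ nonzero entries, in unknown positions & $p$ & $\sqrt p/\eps$\\
Linear combination of $p$ known matrices & $p$ & $\sqrt p/\eps$\\
\bottomrule
\end{tabular}
\caption{Sample sizes that suffice for the error \eqref{eq:known}, up to logarithmic factors (Corollary~\ref{cor:algebraic}). The diagonal case was known \cite{KV18,DJYZZ24}.}
\label{tab:models}
\end{table}

\subsection{Our results}

\begin{definition}[Differential privacy \cite{DMNS06}]
An algorithm $\cM$ is $(\eps,\delta)$-DP if $\Pr[\cM(X)\in E]\le e^\eps\Pr[\cM(X')\in E]+\delta$ for every event $E$ and all datasets $X,X'$ that differ in one record.
\end{definition}

Privacy must hold on all datasets, whether or not they fit the model. Throughout, $n\ge3$, $0<\eps\le1$, $0<\delta\le1/3$, and covariance matrices are nonzero but may be singular. The letters $c,C$ denote positive absolute constants. Our version of \eqref{eq:known} with explicit logarithms is
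\[
\err(\Sigma)=\sqrt{\frac{\tr(\Sigma)\log n}{n}}+\frac{\ell\,\tr(\Sigma^{1/2})}{\eps n},
\qquad\text{where}\quad \ell=\log^2(n)\log(1/\delta).
\]

\paragraph{Structured covariance.}
We measure a model by its size after discarding the scale.

\begin{definition}[Entropy of a model]
For a set $\cF$ of $d\times d$ covariance matrices, $H(\cF)$ is the logarithm of the size of a smallest $\frac1{nd^2}$-net of $\{\Sigma/\tr(\Sigma):\Sigma\in\cF\}$ in Frobenius norm. The net is a subset of that set.
\end{definition}

\medskip\noindent\textbf{Theorem~\ref{thm:main}.}
\emph{For every $\cF$, if $n\ge\frac{C\ell}{\eps}\sqrt{(H(\cF)+\log(nd))\log(2d)}$, then some $(\eps,\delta)$-DP estimator has error at most $C\err(\Sigma)$ with probability at least $0.9$, for every $\mu\in\R^d$ and every $\Sigma\in\cF$.}
\medskip

The error is that of the actual covariance, not of the worst one in the model. Algebraic models with $p$ parameters have $H(\cF)=\tilde O(p)$, which gives Table~\ref{tab:models}.

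The theorem cannot be proved by first estimating $\Sigma$ to within a constant factor. The model $\{\id_d-vv^\top:\|v\|_2=1\}$ has at most $d$ parameters, and $\tilde O(\sqrt d)$ samples do not locate $v$ even without privacy. The same model shows that the choice of Euclidean error matters: for $n\le d-2$, a private estimator achieves finite Mahalanobis error on it with probability at most $n\delta$ \cite{GLSUZ26}.

\paragraph{Priors on the covariance.}
Theorem~\ref{thm:main} follows from a sharper statement about priors. Draw $\Sigma\sim\cP$ and then independent $\xi_1,\xi_2,\ldots\sim\cN(0,\Sigma)$. The information about $\Sigma$ in the $m$-th sample is
\[
\iota(m)=I(\Sigma;\xi_m\mid\xi_1,\dots,\xi_{m-1}).
\]

\medskip\noindent\textbf{Theorem~\ref{thm:prior}} (informal).
\emph{Let $\eps$ be constant and $\delta=n^{-O(1)}$. If $\iota(m)\le n/\mathrm{polylog}(nd)$ for $m\approx n/\log n$, then some $(\eps,\delta)$-DP estimator has error $O(\err(\Sigma))$ with probability at least $0.97$ over $\Sigma\sim\cP$, the data, and its coins.}
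\medskip

So ignorance of the covariance can be costly only while each new sample still carries about $n$ nats of information about it. This accounts for where both Euclidean lower bounds of \cite{GLSUZ26} stop. For a random projector of rank $k$, their bound requires $n\log n\lesssim k$, and $\iota(m)=0$ for $m>k$. For their diagonal prior, it requires $n\log n\lesssim\sqrt d$, and $\iota(m)\le d/(m-3)$ for $m\ge4$.\footnote{Predict each coordinate of $\xi_m$ by a centered Gaussian with the empirical variance of the $k=m-1$ earlier samples. The expected divergence per coordinate is $\frac12\Ex[k/\chi^2_k-1+\log(\chi^2_k/k)]\le1/(k-2)$.}

\paragraph{A matching lower bound.}
Let $\cF_{d,p}$ consist of the diagonal matrices with diagonal entries in $[d^{-2},1]$, at most $p$ of which differ from $d^{-2}$. This model has entropy $\tilde O(p)$, and its members satisfy $\tr(\Sigma)\le\tr(\Sigma^{1/2})\le p+1$.

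\medskip\noindent\textbf{Theorem~\ref{thm:lower}.}
\emph{Let $p\le d/2$ and $\delta\le\eps/\sqrt p$. If $n\lesssim\sqrt p/(\eps\log d)$, then every $(\eps,\delta)$-DP estimator has worst-case error $\Omega\big(\sqrt{dp}/(\eps n\log d)\big)$ on $\cF_{d,p}$.}
\medskip

Up to logarithms, this is the privacy cost $\sqrt{d\tr(\Sigma)}/(\eps n)$ of the folklore estimator that ignores the model \cite{TCKMS22,GLSUZ26}. Thus the promise $\Sigma\in\cF_{d,p}$ is of essentially no use slightly below $\sqrt p/\eps$ samples. Slightly above, it is as good as knowing $\Sigma$. Particular models can of course be easier than their parameter count suggests.

\subsection{Our techniques}

Call the mutual information between a sample and an algorithm's output, with the distribution held fixed, the \emph{leakage} of the algorithm. For a prior of entropy $H$ we have $\iota(m)\le H/m$. We build an accurate estimator whose leakage is governed by $\iota(m)$. We then show that, on Gaussian data, leakage of about $\eps^2m$ can be converted to privacy with $\tilde O(m)$ samples. The inequality $H/m\le\eps^2m$ gives the square root.

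\paragraph{Noise that reveals little.}
The known-covariance estimator adds Gaussian noise with covariance proportional to $\Sigma^{1/2}$. We construct equally good noise that reveals no more about $\Sigma$ than $O(\log d)$ times what one sample reveals, under any prior. Draw $z\sim\cN(0,\Sigma)$, blur it to $u=z+\cN(0,\sigma^2\id_d)$, and redraw $z'$ from the law of $z$ given $u$ and $\Sigma$. The triple $(z,u,z')$ carries at most twice the information of $z$. The difference $z-z'$ has covariance $2\sigma^2\Sigma(\Sigma+\sigma^2\id_d)^{-1}$, and a weighted sum of these matrices over dyadic $\sigma$ approximates $\Sigma^{1/2}$.

\paragraph{Posterior sampling.}
The ideal output, $\mu$ plus this noise, has zero leakage but depends on unknown parameters. We sample it from its posterior given $t$ records. The leakage is at most $t$ times the information that the $t$-th record adds about the ideal output. These increments telescope, so some $t\in(m,2m]$ has small leakage.

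\paragraph{From leakage to privacy.}
Small leakage is only an average-case property. To obtain privacy, we feed the algorithm random orthonormal combinations of the records, which preserves the law of centered Gaussian data. Deleting records then amounts to making these combinations orthogonal to a random subspace. A theorem of Klartag and Regev \cite{KR11} implies that this barely changes the probability of any event that is not too small. Hence the output is typically stable under all small deletions, and such stability can be tested privately.

\paragraph{The lower bound.}
As in \cite{GLSUZ26}, we examine the set of coordinates with large error, which must contain most coordinates of large variance. We place $p$ variances on a continuum between $1$ and $d^{-2}$. A tracing argument shows that the chance of a large error is nearly constant along this continuum. The large errors therefore spread to most of the $d$ coordinates.

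\subsection{Related work}

\paragraph{Differentially private Gaussian mean estimation.}
The closest works are \cite{DJYZZ24,GLSUZ26}. Noise shaped like $\Sigma^{1/2}$ was used earlier by Aum\"uller et al.\ \cite{ALNP24}. Brown et al.\ \cite{BGSUZ21} showed that a private estimator can adapt to a covariance that it never releases, and efficient versions followed \cite{BHS23,KDH23}. These estimators target Mahalanobis error and need at least $d$ samples.

\paragraph{Privately learning covariance structure.}
Private hypothesis selection uses a number of samples linear in the entropy of the class \cite{BKSW19}. A constant-factor approximation of an unrestricted covariance takes about $d^{3/2}$ samples \cite{KLSU19,KMS22}. Subspaces can be learned with fewer samples when there is a large eigenvalue gap \cite{SS21}. With $k$ nonzero entries per row, estimating the covariance in operator norm has a privacy cost of about $k\sqrt d/\eps$ samples \cite{KPST26,Zha26}, whereas our mean estimator needs $\tilde O(\sqrt{kd}/\eps)$.

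\paragraph{From stability to privacy.}
Correlated sampling was used to turn distributional stability into privacy in \cite{GKM21,BGH23}. We use the exponential race of \cite{KT02} and the Poisson representation of \cite{LE18}. Our test is an instance of propose-test-release \cite{DL09,TS13}, and the plan of certifying stability under all small deletions follows Ghazi et al.\ \cite{GKK23}. Random orthonormal combinations of records appear in private Gaussian samplers \cite{IKM25,ZYE26}. Appendix~\ref{app:frames} extends the martingale argument of \cite{KR11} from vectors to frames.

\paragraph{Information inequalities and fingerprinting.}
Conditionally independent copies are the device behind the entropic Balog--Szemer\'edi--Gowers lemma \cite{Tao10}. Choosing the number of conditioned variables by telescoping is the pinning argument of \cite{Mon08,RT12}. Our lower bound uses fingerprinting in the form of score attacks \cite{BUV14,SU17,CWZ23}.

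\section{Upper bound for mean estimation with a prior on the covariance}

We write datasets as matrices whose columns are records. A \emph{$k$-frame} in $\R^N$ is an $N\times k$ matrix with orthonormal columns. An output of $\bot$ counts as a failure.

\begin{theorem}[Upper bound for a prior]\label{thm:prior}
There are constants $c,C>0$ for which the following holds. Let
\[
s=\lfloor c\eps n/\ell\rfloor,\qquad m=\min\{s^2,\lfloor cn/\log n\rfloor\}.
\]
Suppose that $s\ge1$ and that the prior $\cP$ satisfies $m\,\iota(m)\log(2d)\le s^2$. Then there are an $(\eps,\delta)$-DP algorithm $\cM$ and a function $\beta$ with $\Ex_{\Sigma\sim\cP}\,\beta(\Sigma)\le0.03$ such that, for all $\mu$ and $\Sigma$,
\[
\Pr_{X\sim\cN(\mu,\Sigma)^{\otimes n}}\big[\|\cM(X)-\mu\|_2>C\err(\Sigma)\big]\le\beta(\Sigma).
\]
\end{theorem}

The proof passes through the following relaxation of privacy.

\begin{definition}[Leakage]
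For an algorithm $\cA$ on $m$ records and a distribution $P$, let $\leak(\cA,P)=I(X;\cA(X))$, where $X\sim P^{\otimes m}$.
\end{definition}

The main step is an accurate estimator with small leakage.

\begin{theorem}[A low-leakage estimator]\label{thm:leak}
Let $\cP$ be a prior, $m\ge1$, and $K\ge\max\{1,\iota(m)\log(2d)\}$. There is a translation-equivariant algorithm $\cA$ on $2m$ records, whose output has a Lebesgue density on every input, such that $\Ex_{\Sigma\sim\cP}\leak(\cA,\cN(\mu,\Sigma))\le CK$ and
\[
\Pr_{\Sigma\sim\cP,\ X\sim\cN(\mu,\Sigma)^{\otimes 2m}}\left[\|\cA(X)-\mu\|_2>220\sqrt{\frac{\tr(\Sigma)}m+\frac{\tr(\Sigma^{1/2})^2}{mK}}\,\right]\le0.01.
\]
\end{theorem}

The second step makes it private.

\begin{theorem}[From low leakage to privacy]\label{thm:transfer}
For each $\eta\in(0,1)$ there is a constant $C_\eta$ for which the following holds. Let $\cA$ be an algorithm on $m$ records in $\R^d$ whose output is an integer, or has a Lebesgue density on every input. Let $K\ge1$ and
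\[
n\ge C_\eta\Big(m\log n+\frac\ell\eps\big(\sqrt{mK}+K\big)\Big).
\]
Then there is an $(\eps,\delta)$-DP algorithm $\cM$ such that, for every Gaussian $P$ on $\R^d$,
\[
\TV\big(\cM(P^{\otimes n}),\cA(P^{\otimes m})\big)\le\eta\big(1+\leak(\cA,P)/K\big).
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:prior}]
Since $\ell\ge\log n$, we have $s\le m\le s^2$. So $K=s^2/m$ lies in $[1,s]$, and $K\ge\iota(m)\log(2d)$ by assumption. Let $\cA$ be given by Theorem~\ref{thm:leak}, with average leakage at most $C_0K$ for a constant $C_0\ge1$. By equivariance, neither its leakage nor its failure probability depends on $\mu$.

Apply Theorem~\ref{thm:transfer} with $\eta=0.01$ and parameter $C_0K$. Its hypothesis holds for small $c$, because $m\log n\le cn$ and $K\le\sqrt{mK}=s\le c\eps n/\ell$. The average failure probability becomes at most $0.01+0.02$. Finally, $\tr(\Sigma)\le\tr(\Sigma^{1/2})^2$ gives $\tr(\Sigma)/m+\tr(\Sigma^{1/2})^2/s^2\le C\err(\Sigma)^2$ for either value of the minimum defining $m$.
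\end{proof}

We prove Theorem~\ref{thm:leak} in Sections~\ref{sec:noise} and~\ref{sec:posterior}, and Theorem~\ref{thm:transfer} in Section~\ref{sec:transfer}. We use three standard consequences of the chain rule, all valid under additional conditioning.

\begin{fact}\label{fact:info}
\begin{enumerate}
\item[(i)] If $U,V$ are independent given $\Theta$, then $I(\Theta;V\mid U)\le I(\Theta;V)$. Hence $I(\Theta;U,V)\le I(\Theta;U)+I(\Theta;V)$.
\item[(ii)] $I(Y;U\mid V)\le\Ex\KL(\mathrm{law}(Y\mid U,V)\,\|\,Q_V)$ for any distribution $Q_V$ that depends only on $V$.
\item[(iii)] If $x_1,\dots,x_t$ are independent, then $I(Y;x_1,\dots,x_t)\le\sum_iI(Y;x_i\mid x_{-i})$.
\end{enumerate}
\end{fact}

\subsection{Noise that reveals little about the covariance}\label{sec:noise}

\begin{lemma}\label{lem:noise}
There is a randomized map from covariance matrices $\Sigma$ to positive definite matrices $M$ with the following properties.
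\begin{enumerate}
\item[(a)] For every $\Sigma$, we have $\Ex\tr(M)\le100\tr(\Sigma^{1/2})^2$ and $\Ex\tr(M^{-1}\Sigma)\le13$.
\item[(b)] Under every prior on $\Sigma$, if $w\sim\cN(0,M)$ and $\xi\sim\cN(0,\Sigma)$, then $I(\Sigma;w)\le C\log(2d)\,I(\Sigma;\xi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a covariance matrix $A$, a \emph{trace sample} of $A$ is the sum $\rho$ of the squared norms of three independent draws from $\cN(0,A)$. The ratio $\rho/\tr(A)$ is a convex combination of $\chi^2_3$ variables, and $\Ex[1/\chi_3^2]=1$. By Jensen's inequality,
\begin{equation}\label{eq:trace-sample}
\Ex\rho=3\tr(A),\qquad\Ex[1/\rho]\le1/\tr(A).
\end{equation}
Let $\sigma_0^2$ be a trace sample of $\Sigma$. Put $J=\lceil\log_2d\rceil$, $\sigma_j=2^{-j}\sigma_0$, and
\[
B=\sum_{j=0}^J\sigma_j\,\Sigma(\Sigma+\sigma_j^2\id_d)^{-1}+\sigma_J\id_d.
\]
Let $\rho$ be a trace sample of $B$, and set $M=\rho B$.

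\emph{Part (a).} An eigenvalue $x^2$ of $\Sigma$, with $x\ge0$, corresponds to the eigenvalue
\[
b(x)=\sum_{j=0}^J\frac{\sigma_jx^2}{x^2+\sigma_j^2}+\sigma_J
\]
of $B$. We claim that
\begin{equation}\label{eq:b}
\tfrac25\min\{x,\sigma_0\}\le b(x)\le4x+\sigma_J.
\end{equation}
The $j$-th term is at most $\min\{\sigma_j,x^2/\sigma_j\}$, so the upper bound follows by summing two geometric series. For the lower bound there are three cases. If $x<\sigma_J$, then $b(x)\ge\sigma_J>x$. If $x>\sigma_0$, the term $j=0$ is at least $\sigma_0/2$. Otherwise some $j$ has $x\le\sigma_j\le2x$, and its term is at least $2x/5$.

The upper bound gives $\tr(B)\le4\tr(\Sigma^{1/2})+\sigma_0$. Since $\Ex\sigma_0^2\le3\tr(\Sigma^{1/2})^2$,
\[
\Ex\tr(M)=3\,\Ex[\tr(B)^2]\le3(4+\sqrt3)^2\tr(\Sigma^{1/2})^2\le100\tr(\Sigma^{1/2})^2.
\]
The lower bound gives $x^2/b(x)\le\frac{25}4(1+\tr(\Sigma)/\sigma_0^2)\,b(x)$. Sum over the eigenvalues and use \eqref{eq:trace-sample} twice:
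\[
\Ex\tr(M^{-1}\Sigma)\le\Ex\frac{\tr(B^{-1}\Sigma)}{\tr(B)}\le\frac{25}4\Big(1+\Ex\frac{\tr(\Sigma)}{\sigma_0^2}\Big)\le13.
\]

\emph{Part (b).} Write $I_0=I(\Sigma;\xi)$. Given $\Sigma$ and $\sigma_0$, do the following independently for each $j$. Draw $z_j\sim\cN(0,\Sigma)$ and $u_j\sim\cN(z_j,\sigma_j^2\id_d)$. Then draw a conditionally independent copy $z_j'$ of $z_j$ given $(u_j,\Sigma,\sigma_0)$. The conditional law of $z_j$ is Gaussian with covariance $\sigma_j^2\Sigma(\Sigma+\sigma_j^2\id_d)^{-1}$. So, with an independent $g\sim\cN(0,\id_d)$, the vector
\[
w_0=\sum_{j=0}^J\frac{z_j-z_j'}{\sqrt{2\sigma_j}}+\sqrt{\sigma_J}\,g
\]
has law $\cN(0,B)$ given $(\Sigma,\sigma_0)$. For each $j$,
\begin{align*}
I(\Sigma;z_j,u_j,z_j'\mid\sigma_0)
&\le I(\Sigma;z_j,u_j\mid\sigma_0)+I(\Sigma;z_j'\mid u_j,\sigma_0)\\
&\le2I(\Sigma;z_j,u_j\mid\sigma_0)=2I(\Sigma;z_j\mid\sigma_0)\le2I_0.
\end{align*}
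The first and last inequalities are Fact~\ref{fact:info}(i). The second holds because $(z_j',u_j)$ and $(z_j,u_j)$ have the same law given $(\Sigma,\sigma_0)$. The equality holds because $u_j$ is generated from $(z_j,\sigma_0)$ without using $\Sigma$.

By Fact~\ref{fact:info}(i) again, $I(\Sigma;w_0\mid\sigma_0)\le2(J+1)I_0$ and $I(\Sigma;\sigma_0)\le3I_0$. We can take $w=\sqrt\rho\,w_0$, a function of four conditionally independent draws from $\cN(0,B)$. Hence $I(\Sigma;w)\le(3+8(J+1))I_0$.
\end{proof}

\subsection{Posterior sampling has low leakage}\label{sec:posterior}

\begin{proof}[Proof of Theorem~\ref{thm:leak}]
Let $\Sigma\sim\cP$ and $x_i=\mu+\xi_i$. Write $\bar x_t,\bar\xi_t$ for averages of the first $t$ terms, and let $R_t=(x_2-x_1,\dots,x_t-x_1)$. The joint law of $(\Sigma,R_t)$ does not depend on $\mu$.

For $t\ge m$, let $q_t(\cdot\mid x_1,\dots,x_t)$ be the law of the following output. Draw $\Sigma'$ from the posterior of $\Sigma$ given $R_t$, draw $M'$ from $\Sigma'$ as in Lemma~\ref{lem:noise}, and return
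\begin{equation}\label{eq:draw}
Y\sim\cN\Big(\bar x_t,\ \frac{\Sigma'}t+\frac{M'}{mK}\Big).
\end{equation}
Averaging a version of the posterior over the orderings of the records gives another version. So we may take $q_t$ to be symmetric on all inputs. It is translation-equivariant and has a density.

\begin{claim}\label{claim:pin}
For some $t\in\{m+1,\dots,2m\}$, we have $\Ex_\Sigma\leak(q_t,\cN(\mu,\Sigma))\le CK$.
\end{claim}

\begin{proof}
Generate $M$ and $w$ from the true $\Sigma$, independently of the data given $\Sigma$. Put $W=w/\sqrt{mK}$ and $V=W-\xi_1$. Then
\[
V=(\bar x_t-x_1)+(W-\bar\xi_t).
\]
The first term is a function of $R_t$, and the second is independent of $R_t$ given $\Sigma$. Comparing with \eqref{eq:draw}, we see that $q_t(\cdot\mid x_1,\dots,x_t)$ is the law of $V$ given $R_t$, translated by $x_1$. Therefore, for $t>m$,
\[
a_t:=\Ex\KL\big(q_t(\cdot\mid x_1,\dots,x_t)\,\|\,q_{t-1}(\cdot\mid x_1,\dots,x_{t-1})\big)=I(V;R_t\mid R_{t-1}).
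\]
For fixed $\Sigma$ the records are independent. By symmetry and Fact~\ref{fact:info}(ii) and (iii),
\begin{equation}\label{eq:loo}
\Ex_\Sigma\leak(q_t,\cN(\mu,\Sigma))\le t\,a_t.
\end{equation}

Given $(R_m,\Sigma,\bar\xi_m)$, the vector $V$ is independent of $R_{2m}$. The chain rule now gives
\begin{align*}
\sum_{t=m+1}^{2m}a_t=I(V;R_{2m}\mid R_m)&\le I(V;\Sigma,\bar\xi_m\mid R_m)\\
&=I(W-\bar\xi_m;\Sigma\mid R_m)+I(W-\bar\xi_m;\bar\xi_m\mid\Sigma).
\end{align*}
Consider the first term. The tuple $R_m$ is a fixed invertible linear function of $m-1$ independent $\cN(0,\Sigma)$ vectors, and $\sqrt m\,\bar\xi_m$ is one more. So $I(\Sigma;\bar\xi_m\mid R_m)=\iota(m)$. Lemma~\ref{lem:noise}(b), applied to the posterior given $R_m$ and then averaged, gives $I(\Sigma;W\mid R_m)\le C\log(2d)\iota(m)$. By Fact~\ref{fact:info}(i), the first term is at most $CK$.

For the second term, $M$ is independent of $\bar\xi_m$ given $\Sigma$, so conditioning on $M$ can only increase it. By Lemma~\ref{lem:noise}(a), it is at most
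\[
\tfrac12\Ex\log\det(\id_d+KM^{-1}\Sigma)\le\tfrac K2\,\Ex\tr(M^{-1}\Sigma)\le7K.
\]
Thus some $t\in\{m+1,\dots,2m\}$ has $a_t\le CK/m$, and \eqref{eq:loo} proves the claim.
\end{proof}

Fix this $t$. The algorithm $\cA$ draws $Y_1,\dots,Y_{199}$ independently from $q_t(\cdot\mid x_1,\dots,x_t)$ and returns the one closest to $\bar x_t$. It is equivariant and has a density. Its output is determined by the draws and an index, so by Fact~\ref{fact:info}(i) its leakage is at most $199$ times that of $q_t$, plus $\log199$. On average this is $O(K)$.

For accuracy, let $\alpha(\Sigma)^2=\tr(\Sigma)/m+\tr(\Sigma^{1/2})^2/(mK)$. Let $\Sigma_i'$ be the posterior draw used for $Y_i$, and let $i^*$ minimize $\alpha(\Sigma_i')$. The matrices $\Sigma,\Sigma_1',\dots,\Sigma'_{199}$ are i.i.d.\ given $R_t$, so $\alpha(\Sigma'_{i^*})\le\alpha(\Sigma)$ except with probability $1/200$.

Given the data and these matrices, Lemma~\ref{lem:noise}(a) yields $\Ex\|Y_{i^*}-\bar x_t\|_2^2\le100\,\alpha(\Sigma'_{i^*})^2$. Also $\Ex[\|\bar x_t-\mu\|_2^2\mid\Sigma]\le\alpha(\Sigma)^2$. By Markov's inequality, each of the bounds
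\[
\|Y_{i^*}-\bar x_t\|_2\le200\,\alpha(\Sigma'_{i^*}),\qquad\|\bar x_t-\mu\|_2\le20\,\alpha(\Sigma)
\]
fails with probability at most $1/400$. A union bound and the triangle inequality finish the proof.
\end{proof}

\subsection{From low leakage to privacy}\label{sec:transfer}

We first treat centered data and deterministic algorithms whose output usually lies in a short list. The mechanism is not told the list.

\begin{proposition}\label{prop:list}
Let $\eta\in(0,1)$ and $K\ge1$. Let $f:\R^{D\times m}\to\cY$ be measurable, with $\cY$ countable. Suppose that $N\ge3$ and
\[
N\ge C_\eta\Big(m+\frac{\log N\log(1/\delta)}{\eps}\big(\sqrt{mK}+K\big)\Big).
\]
Then there is an $(\eps,\delta)$-DP algorithm $\cM_f$ such that, for every centered Gaussian $P$ on $\R^D$ and every $\cL\subseteq\cY$ with $|\cL|\le e^K$,
\[
\TV\big(\cM_f(P^{\otimes N}),f(P^{\otimes m})\big)\le13\eta+\Pr[f(P^{\otimes m})\notin\cL].
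\]
\end{proposition}

\begin{proof}
Let $r=4+\lceil\frac4\eps\log\frac1{\eta\delta}\rceil$ and $\kappa=\eta e^{-K}$. Below, $S$ ranges over the subsets of $[N]$ of size $r$. For a dataset $Z\in\R^{D\times N}$, define
\[
\omega_S(y)=\Pr_G[f(ZG)=y],\qquad\tilde\omega_S(y)=\omega_S(y)\,\Ind[\omega_S(y)\ge\kappa],
\]
where $G$ is uniform among the $m$-frames in $\R^N$ whose rows in $S$ vanish. These numbers do not depend on the records in $S$. The mechanism $\cM_f$ is as follows.
\begin{enumerate}
\item Draw independent standard exponential variables $(\zeta_y)_{y\in\cY}$. For each $S$, let $h_S$ minimize $\zeta_y/\tilde\omega_S(y)$, breaking ties in a fixed order. Set $h_S=\bot$ if $\tilde\omega_S=0$.
\item Let $k(Z)\le r$ be the least size of a set $T\subseteq[N]$ such that $h_S$ is the same for all $S\supseteq T$. Let $h(Z)$ be this common value for the first such $T$ of least size.
\item If $k(Z)<r/2$ and $k(Z)+\mathrm{Lap}(1/\eps)\le r/4$, return $h(Z)$. Otherwise return $\bot$.
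\end{enumerate}

\emph{Privacy.} Fix $(\zeta_y)$, and let $Z,Z'$ differ in record $i$, with chosen sets $T,T'$. If $|T|<r$, then $T\cup\{i\}$ is valid for $Z'$, and symmetrically. So $|k(Z)-k(Z')|\le1$. If both values are below $r/2$, then some $S$ contains $T\cup T'\cup\{i\}$, and hence $h(Z)=h(Z')$. In this case privacy follows from that of the Laplace mechanism. Otherwise both values are at least $r/2-1$, and both runs return $\bot$ except with probability at most $e^{-\eps(r/4-1)}\le\delta$.

\emph{Stability on Gaussian data.} Let $Z\sim P^{\otimes N}$. Since $P$ is centered, we may write $Z=Z_0O$, where $Z_0\sim P^{\otimes N}$ and $O$ is an independent uniformly random orthogonal matrix. Condition on $Z_0$.

Let $\nu$ be the uniform measure on $m$-frames. Let $\nu_S$ be the uniform measure on those orthogonal to the columns of $O$ indexed by $S$; these columns form a uniform $r$-frame. With $E_y=\{G:f(Z_0G)=y\}$, we have $\omega_S(y)=\nu_S(E_y)$. Put $\omega(y)=\nu(E_y)$.

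Let $E$ be a set of frames with $\nu(E)\ge\kappa/8$. Apply Lemma~\ref{lem:frames} to $g=\Ind_E/\nu(E)$, with $a=r$, $u=r\log N$, $b=m$, and $v=\log(8/\kappa)$. For large $C_\eta$, our assumption on $N$ gives
\begin{equation}\label{eq:stable}
\sum_S\Ex_O\big(|\nu_S(E)-\nu(E)|-\eta\,\nu(E)\big)_+\le\binom Nr\,\eta N^{-r}\nu(E)\le\eta\,\nu(E).
\end{equation}

Call $y$ \emph{heavy} if $\omega(y)\ge\kappa/8$, and \emph{light} otherwise. With $\Delta(y)=\max_S|\omega_S(y)-\omega(y)|$, inequality \eqref{eq:stable} implies
\begin{equation}\label{eq:heavy}
\Ex_O\sum_{y\text{ heavy}}\Delta(y)\le2\eta.
\end{equation}
Group the light $y$ greedily, closing a group when its mass reaches $\kappa/8$. To each group associate the union $E$ of its sets $E_y$. At most one group is never closed; enlarge its set to measure $\kappa/8$. These sets have measures in $[\kappa/8,\kappa/4]$, summing to at most $2$.

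If some $y$ in a group has $\tilde\omega_S(y)>0$, then $\nu_S(E)\ge\kappa\ge4\nu(E)$. So the sum of $\tilde\omega_S$ over the group is always at most $2(\nu_S(E)-(1+\eta)\nu(E))_+$. By \eqref{eq:stable},
\begin{equation}\label{eq:light}
\Ex_O\sum_{y\text{ light}}\max_S\tilde\omega_S(y)\le4\eta.
\end{equation}

Let $\omega^+$ and $\omega^-$ be the pointwise maximum and minimum of $\omega$ and all the $\tilde\omega_S$. By \eqref{eq:heavy} and \eqref{eq:light}, $\Ex_O\sum_y(\omega^+(y)-\omega(y))\le6\eta$. If $\omega(y)\ge2\kappa$, then $\omega^-(y)\ge\omega(y)-2\Delta(y)$: either $\Delta(y)\le\omega(y)/2$ and no truncation occurs, or the right side is negative. The remaining $y$ have total mass at most $2\kappa|\cL|+\omega(\cY\setminus\cL)$. Altogether,
\begin{equation}\label{eq:envelope}
\Ex_O\sum_y\big(\omega^+(y)-\omega^-(y)\big)\le12\eta+\omega(\cY\setminus\cL).
\end{equation}

\emph{Accuracy.} Let $y^*$ minimize $\zeta_y/\omega(y)$. Given $Z_0$, it has law $\omega$. Unconditionally it has the law of $f(P^{\otimes m})$, since $Z_0G\sim P^{\otimes m}$ for each frame $G$.

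Given $Z_0$ and $O$, consider the event that $\zeta_y/\omega^-(y)<\zeta_z/\omega^+(z)$ for all $z\ne y$. It has probability at least $\omega^-(y)/\sum_z\omega^+(z)$, and it forces $y^*=h_S=y$ for every $S$. These events are disjoint, and $\sum_z\omega^+(z)\ge1$. So some $h_S$ differs from $y^*$ with probability at most $\sum_y(\omega^+(y)-\omega^-(y))$. If none does, then $k(Z)=0$, and the mechanism returns $y^*$ except with probability $e^{-\eps r/4}\le\eta$. Averaging \eqref{eq:envelope} over $Z_0$ completes the proof.
\end{proof}

It remains to derive a short list from low leakage and to center the data.

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
\emph{A short list.} Let $q(y\mid X)$ be the output density of $\cA$ with respect to counting or Lebesgue measure $dy$. Draw a Poisson process $\Pi$ of points $(y,u,t)$, with $u,t\ge0$ and intensity $dy\,du\,dt$. Among the points with $u\le q(y\mid X)$, take the one with least $t$, and let $f_\Pi(X)$ be its first coordinate ($\bot$ if this is undefined). For fixed $\Pi$, the function $f_\Pi$ has countable range. For fixed $X$, its value has density $q(\cdot\mid X)$, and the selected $t$ is a standard exponential.

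For the analysis, fix $P$, let $X\sim P^{\otimes m}$, and let $Q$ be the marginal density of $Y=f_\Pi(X)$. Let $\cL_\Pi$ consist of the first coordinates of the points with $u\le e^{K/\eta}Q(y)$ and $t\le1/\eta$. Its expected size is at most $e^{K/\eta}/\eta$. So, except with probability $\eta$, we have $|\cL_\Pi|\le e^{K'}$ for $K'=K/\eta+2\log(1/\eta)$.

The variable $\Lambda=\log(q(Y\mid X)/Q(Y))$ has mean $\leak(\cA,P)$. It satisfies $\Pr[\Lambda<-x]\le e^{-x}$, so $\Ex\Lambda_+\le\leak(\cA,P)+1$. Hence
\begin{equation}\label{eq:miss}
\Pr[f_\Pi(X)\notin\cL_\Pi]\le\Pr[t>1/\eta]+\Pr[\Lambda>K/\eta]\le2\eta+\eta\leak(\cA,P)/K.
\end{equation}

\emph{Centering.} For $P=\cN(\mu,\Sigma)$, let $\tilde P$ be the law of $(a,a\mu+\xi)$, where $a\sim\cN(0,1)$ and $\xi\sim\cN(0,\Sigma)$ are independent. This is a centered Gaussian on $\R^{d+1}$. We can convert between $P$ and $\tilde P$ without knowing either.

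To encode, let $b=\lceil2\log(2n/\eta)\rceil$, and split the input into $N=\lfloor n/b\rfloor$ blocks $X^{(i)}\in\R^{d\times b}$. Draw independent $a_i\sim\cN(0,1)$. If some $|a_i|>\sqrt b$, which has probability at most $\eta$, return $\bot$. Otherwise choose a unit vector $v_i\in\R^b$ whose entries sum to $a_i$, and form the record $(a_i,X^{(i)}v_i)$. The result is within total variation $\eta$ of $\tilde P^{\otimes N}$, and each input record affects at most one new record.

To decode, take $m'=O_\eta(m)$ with $m'>m$ and $\Pr[\chi^2_{m'}<m]\le\eta$. A sample from $\tilde P^{\otimes m'}$ consists of a row $a^\top$ and a block $\mu a^\top+\Xi$, where $\Xi\sim\cN(0,\Sigma)^{\otimes m'}$ is independent of $a$. If $\|a\|_2^2\ge m$, there is an $m$-frame $F$, depending only on $a$, with $a^\top F=(1,\dots,1)$. Multiplying the block by $F$ gives an exact sample from $P^{\otimes m}$. Call this map $\phi$, and set it to zero when $\|a\|_2^2<m$.

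\emph{The mechanism.} The algorithm $\cM$ draws $\Pi$, encodes its input, and runs the mechanism of Proposition~\ref{prop:list} for $f=f_\Pi\circ\phi$ with parameters $m',K'$. The assumption on $n$ implies the one on $N$. For fixed $\Pi$ and $(a_i)$ the algorithm is $(\eps,\delta)$-DP, so it is private overall.

We add up the errors in total variation, averaged over $\Pi$. Encoding costs $\eta$, an oversized list costs $\eta$, and the proposition costs $13\eta$ plus \eqref{eq:miss}. Decoding costs $\eta$ twice, once in the target law and once in the probability of missing the list. The total is at most $19\eta+\eta\leak(\cA,P)/K$. Replace $\eta$ by $\eta/19$.
\end{proof}

\section{Upper bound for mean estimation with structured covariance}

We now remove the prior.

\begin{theorem}[Square-root law]\label{thm:main}
There is a constant $C$ for which the following holds. Let $\cF$ be any set of $d\times d$ covariance matrices, and suppose that
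\[
n\ge\frac{C\ell}\eps\sqrt{\big(H(\cF)+\log(nd)\big)\log(2d)}.
\]
Then there is an $(\eps,\delta)$-DP algorithm $\cM$ such that, for every $\mu\in\R^d$ and $\Sigma\in\cF$,
\[
\Pr_{X\sim\cN(\mu,\Sigma)^{\otimes n}}\big[\|\cM(X)-\mu\|_2\le C\err(\Sigma)\big]\ge0.9.
\]
\end{theorem}

\begin{corollary}[Algebraic models]\label{cor:algebraic}
Let $A_1,\dots,A_u$ be $d\times d$ matrices of real polynomials in $p\ge1$ variables, of degree at most $\Delta\ge1$. Suppose that every $\Sigma\in\cF$ is a scalar multiple of some $A_i(\theta)$. Then the conclusion of Theorem~\ref{thm:main} holds whenever
\[
n\ge\frac{C\ell}\eps\sqrt{\big(p\log(\Delta nd)+\log u\big)\log(2d)}.
\]
\end{corollary}

This covers every row of Table~\ref{tab:models}. Unknown positions for $p$ nonzero entries give $u\le d^{2p}$. A linear model for $\Sigma^{-1}$ has $\Delta\le d$, since an inverse is a multiple of the adjugate. We begin with finite models.

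\begin{lemma}[Finite models]\label{lem:finite}
Let $s\ge1$ be as in Theorem~\ref{thm:prior}, and let $\cG$ be a finite set of covariance matrices with $\log|\cG|\log(2d)\le s^2$. Then some $(\eps,\delta)$-DP algorithm has error at most $C\err(\Sigma)$ with probability at least $0.96$, for every $\mu$ and every $\Sigma\in\cG$.
\end{lemma}

\begin{proof}
By Fact~\ref{fact:info}(i), $\iota$ is nonincreasing. So every prior on $\cG$ satisfies
\[
m\,\iota(m)\le I(\Sigma;\xi_1,\dots,\xi_m)\le\log|\cG|,
\]
and Theorem~\ref{thm:prior} applies to it. Let $\mathcal B$ be the set of $\beta\in\R^{\cG}$ for which some $(\eps,\delta)$-DP algorithm fails with probability at most $\beta_\Sigma$, for all $\mu$ and all $\Sigma\in\cG$. This set is upward closed. It is convex because mixtures of private algorithms are private. If it omitted $(0.04,\dots,0.04)$, a separating hyperplane would give a prior under which every $\beta\in\mathcal B$ has mean at least $0.04$. That contradicts Theorem~\ref{thm:prior}.
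\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use half the records to estimate the scale, and the other half to run Lemma~\ref{lem:finite}. The halves are disjoint, so it suffices that each stage is $(\eps,\delta)$-DP.

\emph{The scale.} Let $\cA_0(x_1,x_2)=\lfloor\log_2\|x_1-x_2\|_2^2\rfloor$, or $0$ if $x_1=x_2$. The ratio $\chi=\|x_1-x_2\|_2^2/(2\tr(\Sigma))$ is a convex combination of $\chi^2_1$ variables. Since $(\log x)_+\le x$ and $(-\log x)_+$ is convex, $\Ex|\log\chi|\le C$. Therefore $\Ex|\cA_0-\lfloor\log_2\tr(\Sigma)\rfloor|\le C$.

An integer variable with bounded first absolute moment has bounded entropy, so $\cA_0$ has leakage $O(1)$ on every Gaussian with nonzero covariance. Theorem~\ref{thm:transfer} and Markov's inequality give a private power of two $\hat\tau$ such that $a=\tr(\Sigma)/\hat\tau$ lies in $[1/C_1,C_1]$ with probability at least $0.97$, for an absolute constant $C_1$. Condition on such a $\hat\tau$.

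\emph{The net.} Divide each remaining record by $\sqrt{\hat\tau}$ and add independent $\cN(0,d^{-2}\id_d)$ noise. The new records have mean $\mu/\sqrt{\hat\tau}$ and covariance $\Sigma_1=a\bar\Sigma+d^{-2}\id_d$, where $\bar\Sigma=\Sigma/\tr(\Sigma)$.

Let $\cG$ consist of the matrices $a'\bar\Sigma'+d^{-2}\id_d$, with $\bar\Sigma'$ in the net defining $H(\cF)$ and $a'\in[0,C_1]$ a multiple of $1/(nd^2)$. Then $\log|\cG|\le H(\cF)+C\log(nd)$, so Lemma~\ref{lem:finite} applies with $\lfloor n/2\rfloor$ records. Run its algorithm and multiply the output by $\sqrt{\hat\tau}$.

Some $\Sigma_2\in\cG$ has $\|\Sigma_1-\Sigma_2\|_F\le(C_1+1)/(nd^2)$, and hence
\[
\|\Sigma_1^{-1/2}\Sigma_2\Sigma_1^{-1/2}-\id_d\|_F\le(C_1+1)/n.
\]
Our hypothesis makes $n$ larger than any fixed constant. So $\Sigma_2\preceq2\Sigma_1$, and the laws of the dataset under $\Sigma_1$ and $\Sigma_2$ have KL divergence $O(1/n)$ and total variation distance at most $0.01$. Since $a\ge1/C_1$ and $\tr(\bar\Sigma^{1/2})\ge1$,
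\[
\tr(\Sigma_2)\le2(a+1)\le\frac{C\tr(\Sigma)}{\hat\tau},\qquad
\tr(\Sigma_2^{1/2})\le\sqrt2\big(\sqrt a\,\tr(\bar\Sigma^{1/2})+1\big)\le\frac{C\tr(\Sigma^{1/2})}{\sqrt{\hat\tau}}.
\]
The final error is thus at most $C\err(\Sigma)$, except with probability $0.03+0.04+0.01$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:algebraic}]
We use Warren's bound \cite{War68}, in the form given in \cite{GJ95}: $k$ real polynomials of degree at most $\Delta$ in $p$ variables take at most $(8e\Delta k)^p$ sign patterns in $\{-,0,+\}^k$.

Fix $A=A_i$ and let $g=nd^3$. Consider the polynomials $\tr(A)$ and $gA_{jj'}-t\tr(A)$, for $j,j'\in[d]$ and integers $|t|\le g$. If $\Sigma$ is a multiple of $A(\theta)$, then $\Sigma/\tr(\Sigma)=A(\theta)/\tr(A(\theta))$, and its entries lie in $[-1,1]$. Two such matrices with the same sign pattern differ by at most $1/g$ in each entry, and so by at most $1/(nd^2)$ in Frobenius norm. Therefore $H(\cF)\le\log u+Cp\log(\Delta nd)$.
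\end{proof}

\section{Lower bound for mean estimation with structured covariance}

Recall that $\cF_{d,p}$ consists of the diagonal matrices with diagonal entries in $[d^{-2},1]$, at most $p$ of which differ from $d^{-2}$. Corollary~\ref{cor:algebraic} applies with $\Delta=1$ and $u=\binom dp$. It gives error $\tilde O(\sqrt{p/n}+p/(\eps n))$ once $n\ge C\ell\sqrt p\log(nd)/\eps$.

\begin{theorem}[The square root is necessary]\label{thm:lower}
Let $d\ge3$, $1\le p\le d/2$, $\delta\le\eps/\sqrt p$, and $n\le\sqrt p/(60\eps\log d)$. Suppose that an $(\eps,\delta)$-DP algorithm $\cM$ has error at most $\alpha$ with probability at least $3/4$, for every $\mu\in\R^d$ and $\Sigma\in\cF_{d,p}$. Then
\[
\alpha\ge\frac{\sqrt{dp}}{440\,\eps n\log d}.
\]
\end{theorem}

We use the standard comparison between a member of the dataset and a fresh sample.

\begin{lemma}\label{lem:trace}
Let $x_1,\dots,x_n$ be i.i.d., and let $Y$ be the output of an $(\eps,\delta)$-DP algorithm on them, with $\delta\le\eps/\sqrt p$. Suppose that $v(x_i)\in\R^p$ has independent centered coordinates of variance at most $\sigma^2$. Then $\Ex\langle a(Y),v(x_i)\rangle\le4\sigma\eps\sqrt p$ for every function $a$ with values in $[-1,1]^p$.
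\end{lemma}

\begin{proof}
Let $Y'$ be the output when $x_i$ is replaced by a fresh sample, and put $T(y)=\langle a(y),v(x_i)\rangle$. Condition on all the samples, so that $|T|\le\|v(x_i)\|_1$. Integrating the privacy inequality over the level sets of $T_+$ and $T_-$ gives
\[
\Ex T(Y)\le\Ex T(Y')+(e^\eps-1)\Ex|T(Y')|+2\delta\|v(x_i)\|_1.
\]
Now average over the samples. Since $Y'$ is independent of $x_i$, we have $\Ex T(Y')=0$ and $\Ex|T(Y')|\le\sigma\sqrt p$. The right side becomes at most $2\eps\sigma\sqrt p+2\delta\sigma p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $L=\log d$ and $\tau=\sqrt p/(220\eps nL)$. Independently draw distinct uniform indices $j_1,\dots,j_p\in[d]$, uniform levels $t_1,\dots,t_p\in[0,L]$, and a uniform $\mu\in[-20\tau,20\tau]^d$. Give coordinate $j_k$ standard deviation $e^{-t_k}$, and all other coordinates standard deviation $e^{-L}=1/d$. Let $Y=\cM(X)$, which we may assume lies in $\R^d$. Define
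\[
z_{ik}=e^{t_k}(x_{i,j_k}-\mu_{j_k}),\qquad s_k=\Ind\big[|Y_{j_k}-\mu_{j_k}|\ge\tau\big],\qquad\pi(t)=\Ex[s_k\mid t_k=t].
\]
By symmetry, $\pi$ does not depend on $k$. Given the indices, the levels, and $\mu$, the $z_{ik}$ are independent standard Gaussians. We apply Lemma~\ref{lem:trace} under this conditioning.

\emph{Large variances force large errors.} Let $\psi$ clip its argument to $[-\tau,\tau]$. Fix all parameters except $\mu_{j_k}$. The function $\mu_{j_k}\mapsto\Ex\,\psi(Y_{j_k}-\mu_{j_k})$ is absolutely continuous and bounded by $\tau$. Almost everywhere its derivative is
\[
-\Ex[1-s_k]+e^{t_k}\sum_{i}\Ex\big[\psi(Y_{j_k}-\mu_{j_k})z_{ik}\big].
\]
The average of this derivative over $[-20\tau,20\tau]$ is at least $-1/20$. Multiply by $\Ind[t_k\le1]$, sum over $k$, and average over the remaining parameters. Lemma~\ref{lem:trace} gives
\[
\frac pL\int_0^1(1-\pi(t))\,dt\le\frac p{20L}+n\cdot e\tau\cdot4\eps\sqrt p\le\frac p{10L}.
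\]
So $\pi(t)\ge0.9$ for some $t\in[0,1]$.

\emph{The level hardly matters.} Differentiating the Gaussian density in $t_k$ gives
\[
\pi'(t)=\sum_i\Ex[s_k(1-z_{ik}^2)\mid t_k=t].
\]
The variables $1-z_{ik}^2$ are centered with variance $2$. By Lemma~\ref{lem:trace},
\[
\frac pL\int_0^L|\pi'(t)|\,dt=\sum_i\Ex\sum_k\operatorname{sign}(\pi'(t_k))\,s_k(1-z_{ik}^2)\le6\eps n\sqrt p\le\frac p{10L}.
\]
Hence $\pi(L)\ge0.8$.

\emph{The errors spread.} Given $t_1=L$, the data do not depend on $j_1$, which is uniform over the more than $d/2$ coordinates outside $\{j_2,\dots,j_p\}$. If $\|Y-\mu\|_2\le\alpha$, then at most $\alpha^2/\tau^2$ coordinates have error at least $\tau$. So
\[
0.8\le\pi(L)\le\frac14+\frac{2\alpha^2}{\tau^2d},
\]
which gives $\alpha\ge\tau\sqrt d/2$.
\end{proof}

\appendix
\section{Concentration Results}\label{app:frames}

All means in this appendix are with respect to uniform measures. Write $\Psi(a,u)=\sqrt{au}+u$.

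\begin{lemma}[Sampling by orthogonal frames]\label{lem:frames}
Let $1\le a,b\le N/4$ and $u,v\ge1$, and suppose that $\gamma=\Psi(a,u)\Psi(b,v)/N\le c$. Let $g$ be a measurable function on $b$-frames in $\R^N$ with mean $1$ and $0\le g\le e^v$. For a frame $U$, let $g^\perp(U)$ be the mean of $g$ over the $b$-frames orthogonal to $U$. If $U$ is a uniform $a$-frame, then
\[
\Ex\big(|g^\perp(U)-1|-C\gamma\big)_+\le C\gamma e^{-u}.
\]
\end{lemma}

We derive this from the following theorem by applying one martingale bound twice.

\begin{theorem}[Klartag and Regev {\cite[Theorem 5.2]{KR11}}]\label{thm:kr}
Let $f,g$ be bounded nonnegative measurable functions of mean $1$ on the unit sphere of $\R^N$. Let $s=\log(2\|f\|_\infty)\log(2\|g\|_\infty)$, and let $(x,y)$ be a uniform pair of orthogonal unit vectors. If $s\le cN$, then $|\Ex f(x)g(y)-1|\le Cs/N$.
\end{theorem}

\begin{lemma}[A martingale bound]\label{lem:martingale}
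Let $F_0=1,F_1,\dots,F_a$ be a nonnegative martingale with respect to variables $y_1,\dots,y_a$, each atomless given the earlier ones. Let $\sigma>0$. Suppose that, given any past with $|F_{j-1}-1|\le1/2$, every $x\in[1,1/\sigma]$ and every event $A$ determined by $y_j$ of probability at least $e^{-x}$ satisfy
\begin{equation}\label{eq:step}
|\Ex[F_j-F_{j-1}\mid A]|\le\sigma x.
\end{equation}
If $u\ge1$ and $t=C_2\sigma\Psi(a,u)\le1/4$, for a suitable constant $C_2\ge1$, then $\Ex(|F_a-1|-t)_+\le40te^{-u}$.
\end{lemma}

\begin{proof}
Let $\tau$ be the first $j$ with $|F_j-1|>1/2$, and let $D_j=(F_j-F_{j-1})\Ind[\tau\ge j]$. Condition on a past with $\tau\ge j$. Applying \eqref{eq:step} to the events $\{\pm D_j>\sigma x\}$ shows that each has probability less than $e^{-x}$, for $1\le x\le1/\sigma$.

Since $D_j\ge-3/2$, we get $\Ex[|D_j|;D_j<-1]\le\frac32e^{-1/\sigma}$. Enlarge $\{D_j>1\}$ to an event $A$ of probability exactly $e^{-1/\sigma}$. Then \eqref{eq:step} gives $\Ex[D_j;D_j>1]\le\Ex[F_j;A]\le\frac52e^{-1/\sigma}$. Let $D_j'$ be $D_j\Ind[|D_j|\le1]$ minus its conditional mean. Since $D_j$ is conditionally centered, $\Ex|D_j-D_j'|\le8e^{-1/\sigma}$.

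The truncated variable exceeds $\sigma x$ in absolute value with probability at most $2e^{-x}$, for all $x\ge1$. So, conditionally, $\Ex e^{\lambda D_j'}\le e^{C\lambda^2\sigma^2}$ for $|\lambda|\le c/\sigma$. The Chernoff bound gives $\Pr[|\sum_jD_j'|>C_2\sigma\Psi(a,x)]\le2e^{-x}$ for all $x>0$. Integrating, and using $\partial_x\Psi(a,x)\le\Psi(a,u)$ for $x\ge u$,
\[
\Ex\Big(\Big|\sum_jD_j'\Big|-t\Big)_+\le2te^{-u}.
\]
From $t\le1/4$ we have $u\le1/(4\sigma)$ and $a\le1/(16\sigma^2)$. Therefore
\[
\sum_j\Ex|D_j-D_j'|\le8ae^{-1/\sigma}\le\frac{e^{-3/(4\sigma)}}{2\sigma^2}\,e^{-u}\le2\sigma e^{-u}\le2te^{-u}.
\]
So $Z=|F_{\min\{a,\tau\}}-1|$ satisfies $\Ex(Z-t)_+\le4te^{-u}$.

On $\{\tau>a\}$ we have $|F_a-1|=Z$. On $\{\tau\le a\}$ we have $Z>1/2$, and so $F_\tau+1\le Z+2\le10(Z-t)$. By optional stopping,
\[
\Ex[|F_a-1|;\tau\le a]\le\Ex[F_\tau+1;\tau\le a]\le10\,\Ex[(Z-t)_+;\tau\le a].
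\]
Adding the two cases proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:frames}]
Let $y_1,\dots,y_a$ be the columns of $U$, and let $F_j=g^\perp(y_1,\dots,y_j)$. By rotation invariance this is a nonnegative martingale with $F_0=1$. Condition on a past with $|F_{j-1}-1|\le1/2$. The orthogonal complement of $y_1,\dots,y_{j-1}$ has dimension at least $N/2$. On its $b$-frames, $g/F_{j-1}$ has mean $1$ and is at most $2e^v$. For an event $A$ determined by $y_j$,
\begin{equation}\label{eq:pair}
\frac{\Ex[F_j\mid A]}{F_{j-1}}=\Ex\left[\frac{\Ind_A(y)}{\Pr[A]}\cdot\frac{g(G)}{F_{j-1}}\right],
\end{equation}
where $(y,G)$ is a uniform $(1+b)$-frame in that complement.

First let $b=1$; here we only need $a\le N/2$. By Theorem~\ref{thm:kr} and \eqref{eq:pair}, condition \eqref{eq:step} holds with $\sigma=Cv/N$. Indeed, for large $C$, the restriction $x\le1/\sigma$ ensures the hypothesis of that theorem. Lemma~\ref{lem:martingale} then proves the case $b=1$.

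This case has a symmetric form. Let $f$ be a function on $a$-frames with mean $1$ and $0\le f\le e^u$, where $a\le N/2$. Let $h$ be a function on the sphere with mean $1$ and $0\le h\le e^x$, where $x\ge1$. For a uniform $(a+1)$-frame $(U,y)$ and any $t\ge0$, we have $|\Ex f(U)h(y)-1|\le t+e^u\,\Ex(|h^\perp(U)-1|-t)_+$. So
\begin{equation}\label{eq:symmetric}
|\Ex f(U)h(y)-1|\le\frac{C\Psi(a,u)x}N\qquad\text{whenever}\quad\frac{\Psi(a,u)x}N\le c.
\end{equation}

Now let $b\le N/4$ be arbitrary. Apply \eqref{eq:symmetric} to \eqref{eq:pair} inside the complement, with $g/F_{j-1}$ as the function on frames and $\Ind_A/\Pr[A]$ as the function on the sphere. This verifies \eqref{eq:step} with $\sigma=C\Psi(b,v)/N$. A second application of Lemma~\ref{lem:martingale} completes the proof.
\end{proof}

\begin{thebibliography}{TCKMS22}
\small
\bibitem[ALNP24]{ALNP24} M. Aum\"uller, C. J. Lebeda, B. Nelson, and R. Pagh. ``PLAN: Variance-Aware Private Mean Estimation.'' PETS 2024.
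\bibitem[BGH+23]{BGH23} M. Bun, M. Gaboardi, M. Hopkins, R. Impagliazzo, R. Lei, T. Pitassi, S. Sivakumar, and J. Sorrell. ``Stability is Stable: Connections between Replicability, Privacy, and Adaptive Generalization.'' STOC 2023.
\bibitem[BGSUZ21]{BGSUZ21} G. Brown, M. Gaboardi, A. Smith, J. Ullman, and L. Zakynthinou. ``Covariance-Aware Private Mean Estimation Without Private Covariance Estimation.'' NeurIPS 2021.
\bibitem[BHS23]{BHS23} G. Brown, S. B. Hopkins, and A. Smith. ``Fast, Sample-Efficient, Affine-Invariant Private Mean and Covariance Estimation for Subgaussian Distributions.'' COLT 2023.
\bibitem[BKSW19]{BKSW19} M. Bun, G. Kamath, T. Steinke, and Z. S. Wu. ``Private Hypothesis Selection.'' NeurIPS 2019.
\bibitem[BUV14]{BUV14} M. Bun, J. Ullman, and S. Vadhan. ``Fingerprinting Codes and the Price of Approximate Differential Privacy.'' STOC 2014.
\bibitem[CWZ23]{CWZ23} T. T. Cai, Y. Wang, and L. Zhang. ``Score Attack: A Lower Bound Technique for Optimal Differentially Private Learning.'' arXiv:2303.07152, 2023.
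\bibitem[DJYZZ24]{DJYZZ24} Y. Dagan, M. I. Jordan, X. Yang, L. Zakynthinou, and N. Zhivotovskiy. ``Dimension-free Private Mean Estimation for Anisotropic Distributions.'' NeurIPS 2024.
\bibitem[DL09]{DL09} C. Dwork and J. Lei. ``Differential Privacy and Robust Statistics.'' STOC 2009.
\bibitem[DMNS06]{DMNS06} C. Dwork, F. McSherry, K. Nissim, and A. Smith. ``Calibrating Noise to Sensitivity in Private Data Analysis.'' TCC 2006.
\bibitem[GJ95]{GJ95} P. W. Goldberg and M. R. Jerrum. ``Bounding the Vapnik--Chervonenkis Dimension of Concept Classes Parameterized by Real Numbers.'' \emph{Machine Learning} 18 (1995).
\bibitem[GKK+23]{GKK23} B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, R. Meka, and C. Zhang. ``User-Level Differential Privacy With Few Examples Per User.'' NeurIPS 2023.
\bibitem[GKM21]{GKM21} B. Ghazi, R. Kumar, and P. Manurangsi. ``User-Level Differentially Private Learning via Correlated Sampling.'' NeurIPS 2021.
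\bibitem[GLSUZ26]{GLSUZ26} R. Gaucher, E. Linder, A. Smith, J. Ullman, and L. Zakynthinou. ``Dimension-Free Private Mean Estimation is Impossible Without the Covariance.'' arXiv:2611.06615, 2026.
\bibitem[IKM25]{IKM25} V. Iverson, G. Kamath, and A. Mouzakis. ``Optimal Differentially Private Sampling of Unbounded Gaussians.'' COLT 2025.
\bibitem[KDH23]{KDH23} R. Kuditipudi, J. Duchi, and S. Haque. ``A Pretty Fast Algorithm for Adaptive Private Mean Estimation.'' COLT 2023.
\bibitem[KLSU19]{KLSU19} G. Kamath, J. Li, V. Singhal, and J. Ullman. ``Privately Learning High-Dimensional Distributions.'' COLT 2019.
\bibitem[KMS22]{KMS22} G. Kamath, A. Mouzakis, and V. Singhal. ``New Lower Bounds for Private Estimation and a Generalized Fingerprinting Lemma.'' NeurIPS 2022.
\bibitem[KPST26]{KPST26} S. Kumar, S. Pandey, P. Sarkar, and K. Tian. ``On the Curse of Dimensionality in Private Sparse Covariance Estimation and PCA.'' COLT 2026.
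\bibitem[KR11]{KR11} B. Klartag and O. Regev. ``Quantum One-Way Communication Can Be Exponentially Stronger Than Classical Communication.'' STOC 2011. Theorem numbering follows arXiv:1009.3640.
\bibitem[KT02]{KT02} J. Kleinberg and \'E. Tardos. ``Approximation Algorithms for Classification Problems with Pairwise Relationships: Metric Labeling and Markov Random Fields.'' \emph{Journal of the ACM} 49.5 (2002).
\bibitem[KV18]{KV18} V. Karwa and S. Vadhan. ``Finite Sample Differentially Private Confidence Intervals.'' ITCS 2018.
\bibitem[LE18]{LE18} C. T. Li and A. El Gamal. ``Strong Functional Representation Lemma and Applications to Coding Theorems.'' \emph{IEEE Transactions on Information Theory} 64.11 (2018).
\bibitem[Mon08]{Mon08} A. Montanari. ``Estimating Random Variables from Random Sparse Observations.'' \emph{European Transactions on Telecommunications} 19.4 (2008).
\bibitem[RT12]{RT12} P. Raghavendra and N. Tan. ``Approximating CSPs with Global Cardinality Constraints Using SDP Hierarchies.'' SODA 2012.
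\bibitem[SS21]{SS21} V. Singhal and T. Steinke. ``Privately Learning Subspaces.'' NeurIPS 2021.
\bibitem[SU17]{SU17} T. Steinke and J. Ullman. ``Tight Lower Bounds for Differentially Private Selection.'' FOCS 2017.
\bibitem[Tao10]{Tao10} T. Tao. ``Sumset and Inverse Sumset Theory for Shannon Entropy.'' \emph{Combinatorics, Probability and Computing} 19.4 (2010).
\bibitem[TCKMS22]{TCKMS22} E. Tsfadia, E. Cohen, H. Kaplan, Y. Mansour, and U. Stemmer. ``FriendlyCore: Practical Differentially Private Aggregation.'' ICML 2022.
\bibitem[TS13]{TS13} A. Thakurta and A. Smith. ``Differentially Private Feature Selection via Stability Arguments, and the Robustness of the Lasso.'' COLT 2013.
\bibitem[War68]{War68} H. E. Warren. ``Lower Bounds for Approximation by Nonlinear Manifolds.'' \emph{Transactions of the American Mathematical Society} 133 (1968).
\bibitem[Zha26]{Zha26} Z. Zhang. ``Improved Private Sparse Covariance Estimation with Multiscale Threshold Tests.'' arXiv:2609.22783, 2026.
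\bibitem[ZYE26]{ZYE26} R. Zare Moayedi, M. H. Yassaee, and J. B. Ebrahimi. ``Optimal Private Gaussian Multi-sampling.'' arXiv:2611.30146, 2026.
\end{thebibliography}
\end{document}
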